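\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathds{T}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Hi}{{\mathcal{H}_\infty}}
\newcommand{\Li}{{\mathcal{L}_\infty}}

\title{\LARGE \bf
An elementary proof of the fundamental limitations of sensitivity metrics in LTI systems with scalar channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the two theorems of Dong, Zhang, Nguyen, and Teixeira on the output-to-output gain (OOG) and the reformulated input-to-input gain (IIG) of linear systems with scalar channels. The first theorem bounds these gains by the $\Hi$ norm of a ratio of transfer functions, and the second bounds that norm through non-minimum phase (NMP) zeros. We obtain all of these bounds from one estimate, the Cauchy--Schwarz inequality for the response to a decaying exponential. Lagrange duality, dissipativity theory, the Poisson integral, and the maximum modulus principle are not used. The bounds of the first theorem turn out to be equalities without any periodicity assumption. The equalities for periodic trajectories from rest are also proved, when the ratio has no pole in the open right half-plane. Two examples illustrate the results.
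\end{abstract}

\section{INTRODUCTION}
An anomaly detector can be judged by the largest anomaly that it misses. For stealthy attacks, this is measured by the OOG of Teixeira, Sandberg, and Johansson~\cite{TSJ}. Dong, Zhang, Nguyen, and Teixeira~\cite{DZNT} introduced the IIG as its counterpart for faults masked by disturbances, and proved two theorems for linear time-invariant (LTI) systems with scalar channels. The first relates both gains to the $\Hi$ norm of a ratio $S$ of transfer functions. Its proof combines Lagrange duality, a frequency-domain inequality quoted from dissipativity theory, and a generalized eigenvalue problem. Multivariable frequency-domain statements for the OOG and its cyclic variant are collected in~\cite{AT}, where it is also noted that the OOG bound is exact in special cases.

The second theorem bounds $\|S\|_\Hi$ from below through the NMP zeros of $S$ and $1-S$. It is proved in~\cite{DZNT} with the Poisson integral, following Freudenberg and Looze~\cite{FL}. The shortest earlier argument that we know for bounds of this type applies the maximum modulus principle to a minimum-phase factor; see Zames and Francis~\cite{ZF} and~\cite[Chapter~6]{DFT}. That argument is brief because the quoted principle does the analytic work, and it leaves the first theorem to be proved separately.

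Our observation is that the two theorems are instances of one inequality, which can be proved directly in a few lines. The device is borrowed from operator theory, where a multiplier is bounded pointwise by testing it on a reproducing kernel~\cite{SW,AM}. Here the kernel is a decaying exponential, and no result of that theory is needed. The note contributes the following.
(1)~\textit{One estimate}: a test signal bounds each gain from below at every point of the open right half-plane (Lemma~\ref{lem:test}).
(2)~\textit{Both theorems}: three substitutions in this estimate give all the lower bounds of the two theorems, and Parseval's identity shows that those of the first are exact (Theorems~\ref{thm:gain} and~\ref{thm:limit}).
(3)~\textit{A sharper bound}: if $S$ is proper and both $S$ and $1-S$ have NMP zeros, a term $-1$ in the second theorem can be deleted (Corollary~\ref{cor:sharp}).

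\noindent\textbf{Notation:}
We write $\Cp=\{s:\mathrm{Re}(s)>0\}$. The $\mathcal L_2$ norms of $u$ on $[0,\infty)$ and $[0,T]$ are $\|u\|$ and $\|u\|_{[0,T]}$, and $u\in\mathcal L_{2e}$ means that the latter is finite for every $T$. The response of a proper transfer function $F$ to $u$ from rest is $F[u]$. A rational function is \emph{stable} if it has no pole with $\mathrm{Re}(s)\ge0$. By partial fractions, a strictly proper rational function $\hat u$ is the Laplace transform of some $u\in\mathcal L_{2e}$, and $\|u\|<\infty$ exactly when $\hat u$ is stable. For rational $F$, let
\begin{align*}
\|F\|_\Hi=\sup_{s\in\Cp}|F(s)|,\qquad
\|F\|_\Li=\sup_{\omega\in\mathbb R}|F(j\omega)|,
\end{align*}
with poles omitted and the value $\infty$ allowed. Then $\|F\|_\Li\le\|F\|_\Hi$ by continuity, and $\|F\|_\Hi=\infty$ unless $F$ is proper and stable. For $F\not\equiv0$, let $\Z_F$ list the zeros of $F$ in $\Cp$ (its NMP zeros) with multiplicity. The Blaschke product
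\begin{align*}
\Bl_F(s)=\prod_{\alpha\in\Z_F}\frac{s-\alpha}{s+\bar\alpha}
\end{align*}
has modulus one on the imaginary axis and at infinity. An empty product equals $1$.

\section{Problem formulation}
This section recalls the two gains from~\cite{DZNT} and puts them in a common form. All matrices are real, and all inputs and outputs are scalar.

\subsection{Output-to-output gain}
An attack $a$ drives a residual $y_r$ and a performance output $y_p$ through
\begin{align}\label{eq:sysO}
\begin{aligned}
\dot x_1&=Ax_1+Ba,\qquad x_1(0)=0,\\
y_r&=C_rx_1+D_ra,\qquad y_p=C_px_1+D_pa.
\end{aligned}
\end{align}
The corresponding transfer functions are $\T_{ay_r}$ and $\T_{ay_p}$. The OOG is
\begin{align}\label{eq:OOG}
\gamma^*=\sup\{\|y_p\|^2: a\in\mathcal L_{2e},\ \|y_r\|^2\le1\}.
\end{align}

\subsection{Input-to-input gain}
A disturbance $d$ and a fault $f$ drive a residual $r$ through
\begin{align}\label{eq:sysI}
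\begin{aligned}
\dot x_2&=\tilde Ax_2+B_dd+B_ff,\qquad x_2(0)=0,\\
r&=Cx_2+D_dd+D_ff,
\end{aligned}
\end{align}
so that $r=\T_{dr}[d]+\T_{fr}[f]$. The IIG is the supremum of $\|f\|^2$ over faults for which some $d$ with $\|d\|\le1$ gives $\|r\|\le\|\T_{dr}[d]\|$. The theorems of~\cite{DZNT}, like ours, concern the \emph{reformulated} IIG
\begin{align}\label{eq:IIG}
\tilde\gamma^*=\sup\{\|f\|^2:\ &f,\tilde d\in\mathcal L_{2e},\ \|\tilde d\|^2\le4,\notag\\
&\T_{fr}[f]=\T_{dr}[\tilde d]\}.
\end{align}
Taking $d=-\tilde d/2$ shows that $\tilde\gamma^*$ is a lower bound for the IIG. The last constraint in~\eqref{eq:IIG} says that the inputs $(-\tilde d,f)$ produce zero residual in~\eqref{eq:sysI}. By the state in~\eqref{eq:IIG} we mean the state for these inputs.

\subsection{Problem statement}
We treat both gains at once, using the following dictionary:
\begin{align*}
\begin{array}{c|ccc}
 &(u,v)&G&S\\ \hline
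\text{OOG}&(y_r,y_p)&\T_{ay_r}&S_O=\T_{ay_p}/\T_{ay_r}\\
\text{IIG}&(\tilde d,f)&\T_{fr}&S_I=\T_{dr}/\T_{fr}
\end{array}
\end{align*}
Throughout, $G\not\equiv0$, so that $S$ is defined. Both $G$ and $SG$ are proper, and $k\ge0$ denotes the relative degree of $G$. The co-prime factorizations in~\cite{DZNT} read $(\T_{ay_r},\T_{ay_p})=(N_r,N_p)M_O^{-1}$ and $(\T_{fr},\T_{dr})=M_I^{-1}(N_f,N_d)$, with stable factors. Hence $S_O=N_p/N_r$ and $S_I=N_d/N_f$.

Call a pair $(u,v)$ \emph{admissible} if it meets the constraints of~\eqref{eq:OOG}, respectively~\eqref{eq:IIG}, apart from the energy bound. Set
\begin{align*}
g=\sup\{\|v\|:(u,v)\text{ admissible},\ \|u\|\le1\}.
\end{align*}
Admissible pairs form a linear space, so $\gamma^*=g^2$ for the OOG and $\tilde\gamma^*=4g^2$ for the IIG. If $g<\infty$, scaling also gives
\begin{align}\label{eq:gain}
\|v\|\le g\|u\|
\end{align}
for every admissible pair with $\|u\|<\infty$. This remains true for complex signals: square it for the real and imaginary parts and add.

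The periodic gain $g_{\rm per}$ is defined like $g$, with the inputs and the state required to have a common period $T>0$, which is free, and with norms taken over one period. The analogue of~\eqref{eq:gain} holds for the same reason. The task is to compute $g$ and $g_{\rm per}$, and to bound $g$ through the NMP zeros of $S$ and $P=1-S$.

\section{Main results}

\subsection{One estimate for OOG and IIG}
The first lemma records that $S$ maps $u$ to $v$.

\begin{lemma}[Admissible pairs]\label{lem:pairs}
(a) If $\hat u$ is rational of relative degree greater than $k$, then $\hat v=S\hat u$ is strictly proper and $(u,v)$ is admissible.
(b) If $S$ is proper, every admissible pair satisfies $v=S[u]$.
\end{lemma}
\begin{proof}
(a) Both $\hat u/G$ and $\hat v=(SG)(\hat u/G)$ are strictly proper. For the OOG, take $\hat a=\hat u/G$. For the IIG, the constraint is $G\hat v=(SG)\hat u$, which holds.

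(b) For the OOG, $v=(SG)[a]=S[u]$. For the IIG, $e=v-S[u]$ satisfies $G[e]=0$. Applying the proper system $s^{-k}/G$ shows that the $k$-fold integral of $e$ vanishes, so $e=0$.
\end{proof}

The next lemma is the core of the note.

\begin{lemma}[Test inequality]\label{lem:test}
Suppose that $g<\infty$ and $c\ge0$. Let $\Bl=1$, or let $\Bl=\Bl_{S-c}$ with $S\not\equiv c$. Then $S$ is stable and
\begin{align}\label{eq:test}
|S(z)-c|\le(g+c)\,|\Bl(z)|\qquad\text{for all }z\in\Cp.
\end{align}
\end{lemma}
\begin{proof}
Let $\sigma=\mathrm{Re}(z)$ and $\varepsilon>0$. By Lemma~\ref{lem:pairs}(a),
\begin{align*}
\hat u(s)=\frac{1}{(s+\bar z)(1+\varepsilon s)^k},\qquad \hat v=S\hat u
\end{align*}
define an admissible pair. Parseval's identity gives $\|u\|\le\|e^{-\bar zt}\|=1/\sqrt{2\sigma}$. By~\eqref{eq:gain}, $\hat v$ is stable, and so is $S$ because $1/\hat u$ is a polynomial. Thus $\hat h=(S-c)\hat u/\Bl$ is stable and strictly proper. Since $|\Bl(j\omega)|=1$, Parseval's identity and~\eqref{eq:gain} give $\|h\|=\|v-cu\|\le(g+c)\|u\|$. By the Cauchy--Schwarz inequality,
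\begin{align*}
|\hat h(z)|=\Big|\int_0^\infty h(t)e^{-zt}\,\mathrm dt\Big|
\le\frac{\|h\|}{\sqrt{2\sigma}}\le\frac{g+c}{2\sigma}.
\end{align*}
Now $(S(z)-c)\hat u(z)=\Bl(z)\hat h(z)$, and $\hat u(z)\to1/(2\sigma)$ as $\varepsilon\to0$. This yields~\eqref{eq:test}.
\end{proof}

The choice $c=0$, $\Bl=1$ leads to Theorem~1 of~\cite{DZNT}, with its inequalities improved to equalities.

\begin{theorem}[Value of the two gains]\label{thm:gain}
Let~\eqref{eq:sysO} and~\eqref{eq:sysI} have scalar channels, with $\T_{ay_r}\not\equiv0$ and $\T_{fr}\not\equiv0$.

(i) As elements of $[0,\infty]$,
\begin{align}\label{eq:value}
\gamma^*=\left\|\frac{N_p}{N_r}\right\|_\Hi^2,\qquad
\tilde\gamma^*=4\left\|\frac{N_d}{N_f}\right\|_\Hi^2.
\end{align}

(ii) For periodic trajectories from rest, $g_{\rm per}=\|S\|_\Li$. If $S$ has no pole in $\Cp$, then $\|S\|_\Li=\|S\|_\Hi$, so~\eqref{eq:value} also holds for the periodic gains. This is the case if $N_r$, respectively $N_f$, has no NMP zero.
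\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}[Hypotheses]
Theorem~1 of~\cite{DZNT} asks for ``stable'' $N_r$ and $N_f$. We read this as excluding NMP zeros, in line with the remark that follows it there. Only the last assertion of part~(ii) needs a condition of this kind, and it does need one: for $G=(s-1)/(s+1)$ and $S=1/G$, we have $g_{\rm per}=1$ and $\|S\|_\Hi=\infty$. Periodic trajectories with a free initial state are covered by Remark~\ref{rem:free}.
\end{remark}

\subsection{Limitations imposed by NMP zeros}
The left side of~\eqref{eq:test} equals $1$ if $c=0$ and $z$ is a zero of $P$, and also if $c=1$ and $z$ is a zero of $S$. These two choices give Theorem~2 of~\cite{DZNT}.

\begin{theorem}[Bounds from NMP zeros]\label{thm:limit}
In the setting of Theorem~\ref{thm:gain}, let $S\in\{S_O,S_I\}$ be proper, and suppose that neither $S$ nor $P=1-S$ vanishes identically. Then
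\begin{align}\label{eq:limit}
\|S\|_\Hi\ge\max_{\alpha\in\Z_S,\ \beta\in\Z_P}
\left\{|\Bl_S^{-1}(\beta)|,\ |\Bl_P^{-1}(\alpha)|-1\right\}.
\end{align}
If one of $\Z_S$ and $\Z_P$ is empty, the terms indexed by the other are still lower bounds.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}[Comparison with the classical argument]
If only Theorem~\ref{thm:limit} is wanted, admissibility and the parameter $\varepsilon$ can be dropped. For a proper stable $F$, the proof of Lemma~\ref{lem:test} shrinks to the single line
\begin{align*}
|F(z)|=2\sigma\Big|\int_0^\infty F[e^{-\bar z\,\cdot}](t)\,e^{-zt}\,\mathrm dt\Big|\le\|F\|_\Li .
\end{align*}
For stable $S$, the choices $(F,z)=(S/\Bl_S,\beta)$ and $(P/\Bl_P,\alpha)$ give~\eqref{eq:limit}, because $\|P\|_\Li\le1+\|S\|_\Li$. The argument in~\cite{ZF,DFT} makes substitutions of the same kind, but takes the displayed inequality from the maximum modulus principle.
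\end{remark}

The two terms in~\eqref{eq:limit} can be made symmetric by a conformal map that exchanges the values $0$ and $1$. This is the classical Schwarz--Pick device; see~\cite{KT} for conformal maps in sensitivity problems.

\begin{corollary}[Symmetric bound]\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:limit}, if $\Z_S$ and $\Z_P$ are both nonempty, then
\begin{align*}
\|S\|_\Hi\ge\max_{\alpha\in\Z_S,\ \beta\in\Z_P}
\left\{|\Bl_S^{-1}(\beta)|,\ |\Bl_P^{-1}(\alpha)|\right\}.
\end{align*}
\end{corollary}
\begin{proof}
We may assume that $m=\|S\|_\Hi$ is finite. Each Blaschke factor has modulus less than one in $\Cp$, so $m>1$ by~\eqref{eq:limit}. Put $R=m^2(1-S)/(m^2-S)$. Since $|S|\le m<m^2$ on $\Cp$, the function $R$ is proper and stable, with $\Bl_R=\Bl_P$ and $R(\alpha)=1$. The identity
\begin{align*}
|m^2-S|^2-m^2|1-S|^2=(m^2-1)(m^2-|S|^2)
\end{align*}
shows that $\|R\|_\Hi\le m$. Theorem~\ref{thm:limit}, for a system with $G=1$ and ratio $R$, now gives $m\ge|\Bl_P^{-1}(\alpha)|$.
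\end{proof}

The condition on $\Z_P$ matters. For $S=(s-1)/(2s+2)$, the list $\Z_P$ is empty and $\|S\|_\Hi=1/2$. In particular, the lower bound $1$ mentioned in the discussion after Theorem~2 of~\cite{DZNT} can fail when $P$ has no NMP zero.

\section{Numerical examples}
Both examples can be checked by hand. First, let
\begin{align*}
\T_{fr}(s)=\frac{(s+1)^2}{(s+2)^3},\qquad
\T_{dr}(s)=\frac{8(s-1)}{(s+2)^3}.
\end{align*}
Then $S=8(s-1)/(s+1)^2$ and $P=(s-3)^2/(s+1)^2$. As $|S(j\omega)|=8/\sqrt{1+\omega^2}$, Theorem~\ref{thm:gain} gives $\|S\|_\Hi=8$ and $\tilde\gamma^*=256$. Here $|\Bl_S^{-1}(3)|=2$ and $|\Bl_P^{-1}(1)|=4$. The lower bound on $\|S\|_\Hi$ is therefore $3$ from Theorem~\ref{thm:limit} and $4$ from Corollary~\ref{cor:sharp}.

Second, let $S=\tau(s-1)/(s+1)$ with $\tau>1$. Then $\alpha=1$ and $\beta=(\tau+1)/(\tau-1)$. Both terms of Corollary~\ref{cor:sharp} equal $(\beta+1)/(\beta-1)=\tau=\|S\|_\Hi$, so both are attained.

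\section{CONCLUSIONS}
For scalar channels, the $\Hi$ bounds on the OOG and the reformulated IIG and the limitations due to NMP zeros all follow from inequality~\eqref{eq:test}. Its proof needs only one test signal, Parseval's identity, and the Cauchy--Schwarz inequality. Multivariable systems and the exact value of the IIG before reformulation are not treated here.

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
(i) Lemma~\ref{lem:test} with $c=0$ and $\Bl=1$ gives $\|S\|_\Hi\le g$, which is trivially true if $g=\infty$. If $S$ is improper or unstable, both sides are thus infinite. Otherwise, Lemma~\ref{lem:pairs}(b) and Parseval's identity give $g\le\|S\|_\Li$, and so
\begin{align}\label{eq:chain}
\|S\|_\Hi\le g\le\|S\|_\Li\le\|S\|_\Hi .
\end{align}
In every case $g=\|S\|_\Hi$, which is~\eqref{eq:value}.

(ii) Given a $T$-periodic trajectory from rest, set all signals to zero outside $[0,T]$. The state vanishes at $0$ and $T$, so the system equations hold on the whole real line. Their Fourier transforms give $\hat v(j\omega)=S(j\omega)\hat u(j\omega)$ for all but finitely many $\omega$. Hence $g_{\rm per}\le\|S\|_\Li$ by Parseval's identity.

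For the converse we use the standard windowed sinusoid. Let $\chi$ be the characteristic polynomial of $A$, respectively $\tilde A$, so that $p=\chi G$ and $q=\chi SG$ are polynomials. Fix a smooth $\phi\not\equiv0$ with compact support in $(0,1)$, and fix $\omega$ with $(\chi p)(j\omega)\ne0$. Put $w(t)=\phi(t/T)e^{j\omega t}$ and
\begin{align*}
u=(\chi p)(\partial)w,\qquad v=(\chi q)(\partial)w,\qquad \partial=\mathrm d/\mathrm dt.
\end{align*}
This pair is admissible: take $a=\chi^2(\partial)w$ for the OOG, and use $Gq=SGp$ for the IIG. Every input contains the factor $\chi(\partial)$, which clears the denominator of the resolvent. The state is thus a linear combination of derivatives of $w$, and the trajectory on $[0,T]$ extends periodically. As $T\to\infty$, the Leibniz rule gives, uniformly on $[0,T]$,
\begin{align*}
u&=(\chi p)(j\omega)\,w+O(1/T),\\
v&=(\chi q)(j\omega)\,w+O(1/T),
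\end{align*}
while $\|w\|_{[0,T]}=\sqrt T\,\|\phi\|$. So $\|v\|_{[0,T]}/\|u\|_{[0,T]}\to|S(j\omega)|$. Only finitely many $\omega$ were excluded, and hence $g_{\rm per}\ge\|S\|_\Li$.

Finally, suppose that $S$ has no pole in $\Cp$. If $\|S\|_\Li<\infty$, then $S$ is proper and stable, and the two norms agree by~\eqref{eq:chain}. Otherwise both norms are infinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:gain}(i), $g=\|S\|_\Hi$, and we may assume this is finite. For $\beta\in\Z_P$, inequality~\eqref{eq:test} with $(c,z)=(0,\beta)$ reads $1\le g\,|\Bl_S(\beta)|$. For $\alpha\in\Z_S$, with $(c,z)=(1,\alpha)$, it reads $1\le(g+1)|\Bl_P(\alpha)|$. Together these are~\eqref{eq:limit}.
\end{proof}

\begin{remark}[Free initial state]\label{rem:free}
Theorem~\ref{thm:gain}(ii) still holds if periodic trajectories may start at any state, with the IIG constraint read as zero residual, under the following conditions. For the OOG, $(A,B)$ is controllable, as assumed in~\cite{DZNT}. For the IIG, $p$ and $q$ have no common imaginary zero.

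Only the upper bound needs proof, so let $\ell=\|S\|_\Li<\infty$. Then $|q|\le\ell|p|$ on the imaginary axis. Let a subscript $\omega$ denote the Fourier coefficient at $\omega\in(2\pi/T)\mathbb Z$. For the OOG, the controller canonical form with first state $\xi$ gives $(u_\omega,v_\omega)=(p(j\omega),q(j\omega))\,\xi_\omega$. For the IIG, multiplying the state equation by $C\,\mathrm{adj}(j\omega I-\tilde A)$ and using $r=0$ gives $p(j\omega)v_\omega=q(j\omega)u_\omega$, and here $p(j\omega)\neq0$. In both cases $|v_\omega|\le\ell|u_\omega|$, and Parseval's identity gives the bound.

The condition for the IIG cannot be omitted. If $\T_{fr}=\T_{dr}=s/(s+1)$, then $S=1$, yet any constant fault has zero steady-state residual with $\tilde d=0$.
\end{remark}

\end{document}
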